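# Sharp convergence rates for finite-memory distributed resource management over undirected switching graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how accurately a fixed number of agents can allocate a single resource when their undirected communication graph switches arbitrarily and may never be connected. The costs are time-invariant, smooth and strongly convex, with bounded derivatives of orders $2$ to $r+1$. Each agent stores $n$ real numbers. The algorithm may be any well-posed differential inclusion that depends upper semicontinuously on the costs, signum protocols included. The minimax error is governed by one integer, the *tour index* $L$: the largest length such that every list of agents of that length can be visited in order by a time-respecting route. For $r\ge2$ and $1\le L<\infty$, the error is
$$n^{-(1+o(1))(r+r^2+\dots+r^L)}\qquad(n\to\infty),$$
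uniformly over all switching sequences. For $r=1$, the same formula holds if $\ln L=o(\ln n)$, or if some shortest unvisited list involves only two agents. The rate is attained by a one-hop algorithm that solves a surrogate problem in fixed time within each connected component. The lower bounds are topological and require neither differentiable messages nor any linear structure.

**Keywords:** Distributed optimization; Optimal resource management; Switching graphs; Joint connectivity; Order of convergence; Lower bounds

## 1. Introduction

Economic dispatch in a microgrid requires generators, storage units and loads to agree on a marginal cost that balances supply and demand. When their communication network is connected, signum-based protocols can do this in fixed time [1,2]. Zhou, Laghrouche and Ait-Amirat [1] allow the network to switch, provided that every graph in the sequence is connected. Their Remark 11 regards this hypothesis as conservative and proposes jointly connected graphs as the next step.

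Under joint connectivity, the standard guarantee is geometric convergence [3–5], and protocols with fixed-time nonlinearities have been shown to converge asymptotically [6]. These results do not say how fast the best algorithm is, or which feature of the switching sequence limits it. Superlinear convergence is possible on a fixed network by flooding local models [7].

The known multi-round lower bounds answer different questions. Those of [8,9] concern high-dimensional problems and algorithms whose iterates lie in certain linear spans. Tsitsiklis and Luo count binary messages between two processors [10]. The closest result, also due to them [11], bounds the number of *continuously differentiable* real messages that two processors need to solve a polynomial equation exactly. None of these covers nonsmooth analog protocols on a general switching network.

The contributions of this paper are as follows. Throughout, the graphs are undirected, the costs are time-invariant and belong to the class of Assumption 1, and $S_r(L)=r+r^2+\dots+r^L$. The constant $c$ depends only on $r$ and the number $N$ of agents, and may change from line to line.

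1) A combinatorial invariant of the switching sequence, the tour index $L$, is introduced. For $n\ge c$, a one-hop algorithm with $n$ states per agent has error at most $2(c/n)^{S_r(L)}$ (Theorem 1).

2) For $r\ge2$ and finite $L$, every well-posed algorithm with $n$ states per agent has worst-case error at least $c^{-1}(cn\ln n)^{-S_r(L)}$. For $r=1$, the base contains an additional factor $(L+1)^2$ (Theorem 2). This holds even if the algorithm knows the whole switching sequence and communicates without limit inside each component.

3) If some shortest unvisited list involves only two agents, the lower bound improves to $c^{-1}(cn)^{-S_r(L)}$ for every $r\ge1$ (Theorem 3).

Thus, for $r\ge2$ and large $n$, the best attainable number of correct digits is proportional to $r^L\ln n$.

The lower bounds hide the optimal price at the end of a path in a tree of pointers. This device comes from pointer jumping in communication complexity, in particular [12]. Counting arguments do not apply to real messages, so they are replaced by the Hobby–Rice parametrization [13], a Borsuk–Ulam theorem for products of spheres [14,15], and dimension theory.

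Section 2 gives the preliminaries and Section 3 formulates the problem. Section 4 contains the main results. Section 5 evaluates them on several networks, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $0=t_0<t_1<\cdots$ tend to infinity. During the $k$th interval $[t_{k-1},t_k)$, the agents communicate over an undirected graph $G_k$. The connected component of agent $i$ in $G_k$ is denoted by $U_k(i)$.

**Definition 1.** A *route to* $(i,k)$ is a sequence $U_1,\dots,U_k$ in which $U_h$ is a component of $G_h$, consecutive terms intersect, and $U_k=U_k(i)$. It *visits* the word $j_1\cdots j_L\in\mathcal V^L$ if $j_a\in U_{h_a}$ for some $h_1\le\dots\le h_L$. A word is *visited at* $(i,k)$ if some route to $(i,k)$ visits it. The *tour index* $\iota(i,k)$ is the supremum of all $L$ such that every word of length $L$ is visited at $(i,k)$.

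The index is constant on each component and nondecreasing in $k$. It can be computed by a recursion analogous to Hébrard's factorization of words [16].

**Lemma 1.** *If one of $G_1,\dots,G_k$ is connected, then $\iota(i,k)=\infty$. Otherwise, let $\tau_j$ be the largest $h$ such that $U_h(j)$ is the $h$th term of a route to $(i,k)$. If some $\tau_j$ does not exist, then $\iota(i,k)=0$. If all exist, then*
$$\iota(i,k)=1+\min_{j\notin U_k(i)}\iota(j,\tau_j)<\infty. \tag{1}$$

**Proof.** The first two claims are immediate. For (1), letters from $U_k(i)$ can be appended to any visited word, and subwords of visited words are visited. Hence all words of a given length are visited if and only if those ending outside $U_k(i)$ are.

Let $j\notin U_k(i)$, so that $\tau_j<k$. A word $\omega j$ is visited at $(i,k)$ if and only if $\omega$ is visited at $(j,\tau_j)$. Indeed, a route to $(j,\tau_j)$ can be continued to $(i,k)$. Conversely, a route that meets $j$ in interval $h\le\tau_j$ can be redirected along the components of $j$ until $\tau_j$. This proves (1), and finiteness follows by induction on $k$. □

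### 2.2. Definitions and lemmas

Let $\operatorname{Sign}$ be the set-valued signum function, with $\operatorname{Sign}(0)=[-1,1]$.

**Lemma 2.** *If $w$ is absolutely continuous and $|\dot w|\le\gamma/2$, then every solution of*
$$\dot x\in-\gamma\,\bigl(1+(x-w)^2\bigr)\operatorname{Sign}(x-w) \tag{2}$$
*satisfies $x=w$ from time $\pi/\gamma$ onward.*

**Proof.** While $x\ne w$, the derivative of $\arctan|x-w|$ is at most $-\gamma/2$. □

We say that $x$ *follows* $w$ when it obeys (2).

For $s\in\{\pm1\}^D$ and $T\subset\{1,\dots,D\}$, put $\chi_T(s)=\prod_{l\in T}s_l$. On a product of spheres $\Theta=\prod_{l=1}^D\mathbb S^{E_l}$, let $s\theta=(s_l\theta_l)_l$.

**Lemma 3** (see [14,15])**.** *Let finitely many continuous functions $g_e:\Theta\to\mathbb R$ satisfy $g_e(s\theta)=\chi_{T_e}(s)g_e(\theta)$, with $T_e\ne\emptyset$. If, for each $l$, exactly $E_l$ of them have $\max T_e=l$, then they have a common zero.*

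**Proof.** Each $g_e$ is a section of a line bundle over $\prod_l\mathbb{RP}^{E_l}$ whose Stiefel–Whitney class is $\sum_{l\in T_e}x_l$. In the lexicographic order with $x_D$ largest, the product of these classes has leading monomial $\prod_lx_l^{E_l}$. It is therefore nonzero in $\mathbb F_2[x_1,\dots,x_D]/(x_l^{E_l+1})_l$. So the direct sum of the bundles has no nowhere vanishing section. □

**Lemma 4** (after [13])**.** *For integers $E\ge0$ and $M\ge1$, there is a continuous odd map $\mathbb S^E\to[-1,1]^M$ each of whose values has at most $E$ coordinates in $(-1,1)$.*

**Proof.** Realize $\mathbb S^E$ as $\{\theta:\sum_{h=0}^E|\theta_h|=1\}$. Divide $[0,1]$ into consecutive intervals of lengths $|\theta_h|$, and take the step function equal to $\operatorname{sign}\theta_h$ on the $h$th. Map $\theta$ to the averages of this function over $M$ equal cells. At most $E$ cells contain a sign change. □

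**Definition 2.** Let $Z$ be a compact subset of a cube with coordinates $y_v\in[-1,1]$. A continuous $g_v:Z\to\mathbb R$ is *admissible* if $g_v=y_v$ wherever $|y_v|=1$. The set $Z$ is *essential* for a set $A$ of coordinates if it is nonempty and every admissible family $(g_v)_{v\in A}$ has a common zero.

The cube is essential for all its coordinates, by the Poincaré–Miranda theorem. The next lemma is a standard type of argument in dimension theory; compare [17].

**Lemma 5.** *Let $Z$ be essential for $A$.*

*(a) $Z$ is essential for every subset of $A$, and each $y_v$ with $v\in A$ takes both values $\pm1$ on $Z$.*

*(b) If $v\in A$ and $|x|<1$, then $Z\cap\{y_v=x\}$ is essential for $A\setminus\{v\}$.*

*(c) If $A=A_0\sqcup\dots\sqcup A_\nu$ and $M:Z\to\mathbb R^\nu$ is continuous, then some fiber of $M$ is essential for some $A_h$.*

**Proof.** By Tietze's theorem, an admissible function on a closed subset of $Z$ has an admissible extension to $Z$.

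(a) Complete an admissible family by coordinate functions. If $y_v$ omits one of the values $\pm1$, then a nonzero constant is admissible, which is impossible.

(b) Extend an admissible family from the slice, and let $g_v$ be an increasing function of $y_v$ that fixes $\pm1$ and vanishes at $x$. A common zero lies in the slice.

(c) Suppose not. Then every $A_h$ is nonempty. For each $x\in M(Z)$ and each $h$, there is an admissible $A_h$-family on $Z$ with no common zero on $M^{-1}(x)$. By compactness, it has none over some neighborhood $O_x$ of $x$, which we take independent of $h$.

Cover $M(Z)$ by finitely many closed sets, each inside some $O_x$, and color them with $0,\dots,\nu$ so that sets of equal color are disjoint. Such a cover exists because $M(Z)\subset\mathbb R^\nu$. Over the sets of color $h$, patch together the corresponding $A_h$-families, and extend the result to $Z$. The combined $A$-family has no common zero, a contradiction. □

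## 3. Problem Formulation

### 3.1. The resource management problem

Let $P_i$ be the output of agent $i$, measured relative to its local demand. The problem is
$$\min\ \sum_{i=1}^NC_i(P_i)\qquad\text{s.t.}\qquad\sum_{i=1}^NP_i=0. \tag{3}$$

**Assumption 1.** For a fixed integer $r\ge1$, each cost belongs to the class $\mathcal C_r$ of infinitely differentiable functions on $\mathbb R$ with
$$C(0)=0,\quad|C'(0)|\le1,\quad\tfrac12\le C''\le2,\quad|C^{(d)}|\le1\ \ (3\le d\le r+1).$$
The class carries the topology of locally uniform convergence of all derivatives.

The *supply curve* $p_i=(C_i')^{-1}$ has slope in $[\frac12,2]$ and a zero in $[-1,1]$. The optimal price $\lambda^*$ is the unique zero of $\sum_ip_i$. Thus $\lambda^*\in[-1,1]$ and $P_i^*=p_i(\lambda^*)$.

The formula for the derivatives of an inverse function gives two further facts. First, $|p_i^{(r)}|$ is bounded by a constant depending only on $r$. Second, there is $\kappa_r>0$ with the following property. If $p$ is smooth, $p(\lambda)=\lambda$ for $|\lambda|\ge1$, and the derivatives of $p(\lambda)-\lambda$ of orders $1,\dots,r$ are bounded by $\kappa_r$, then $p$ is the supply curve of a cost in $\mathcal C_r$.

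### 3.2. Admissible algorithms

Write $C=(C_1,\dots,C_N)$ and $z=(z_1,\dots,z_N)$.

**Definition 3.** An *algorithm with memory $n$* has states $z_i\in\mathbb R^n$, a nominal vector field $f(t,z,C)$, and a closed loop
$$\dot z\in F(t,z,C),\qquad z_i(0)=\zeta_i(C_i),\qquad P_i(t)=H_i(t,z_i(t),C_i),$$
subject to the following conditions.

- **(A1)** The field $f$ is Borel in $(t,z)$. During interval $k$, its block $f_i$ depends only on $t$ and the pairs $(z_j,C_j)$ with $j\in U_k(i)$.
- **(A2)** The map $F$ has compact convex values, is bounded on compact sets, and has closed graph in $(z,C)$ for each $t$. For each $C$, one has $f\in F$ at almost every $(t,z)$.
- **(A3)** The maps $\zeta_i$ and $H_i(t,\cdot,\cdot)$ are continuous, and no solution escapes to infinity in finite time.

The *minimax error* is
$$e_n(i,k)=\inf_{\text{algorithms}}\ \sup_{C\in\mathcal C_r^N}\ \sup_{\text{solutions}}\ |P_i(t_k)-P_i^*|.$$
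The algorithm may be tailored to the switching sequence and to $(i,k)$.

**Remark 1.** The protocol of [1], written in the power variables with $\operatorname{sign}$ replaced by $\operatorname{Sign}$, is an example with $n=1$. Since $|P_i^*|\le4$, limits $|P_i|\le5$ can be added without changing the optimum. The lower bounds therefore also apply to any constrained or time-varying problem class that contains (3).

Some continuity is indispensable, because a discontinuous encoder can store an entire cost function in one real number. Even continuous measurements become much more powerful when they are selected discontinuously [18]. Algorithms with cost-dependent jumps of the state are outside Definition 3.

## 4. Main results

### 4.1. Design of the distributed algorithm

Divide an interval of radius $\eta$ into $m$ equal cells. Interpolate a supply curve at $mr+1$ equally spaced points by a continuous piecewise polynomial of degree $r$. There is $K=K(r)\ge1$ such that the interpolant has error at most $K(\eta/m)^r$ and slope at most $K$ in absolute value. This follows from Taylor's theorem, since the interpolation operator reproduces polynomials of degree at most $r$.

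Put $m=\lfloor n/(2Nr)\rfloor$, and assume that $n$ is large enough that $m\ge4K$ and $n\ge4N+4$. Define the nonincreasing sequence
$$\eta_0=1,\qquad\eta_{a+1}=4K(\eta_a/m)^r. \tag{4}$$

A *record* of agent $j$ made in interval $h$ consists of a center $\mu$ and the values of $p_j$ at the interpolation points of the window $[\mu-\eta,\mu+\eta]$, where $\eta=\eta_{\iota(j,h)}$. Its *model* $\tilde p_j$ is the interpolant, continued with slope $1$ outside the window.

Each agent $i$ stores one record per agent, a price $\lambda_i$, and an accumulator $\sigma_i$. This takes $N(mr+2)+2\le n$ states. Its output is $P_i=p_i(\lambda_i)$. During interval $k$, each component $U$ performs three steps.

1. For every $j\notin U$, all members adopt the most recent record of $j$ held in $U$, if there is one.
2. If the tour index of $U$ is zero, the estimate is $\hat\lambda=0$. Otherwise, $\hat\lambda$ is computed by the sweep described below from
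$$\sigma(x)=\sum_{j\in U}p_j(x)+\sum_{j\notin U}\tilde p_j(x). \tag{5}$$
3. Every member sets $\lambda_i=\hat\lambda$, makes a new record of itself centered at $\hat\lambda$, and passes it to the other members.

If $G_k$ is connected, the algorithm stops permanently once $\lambda_i=\hat\lambda$ for all $i$.

These steps are realized by one-hop dynamics in successive time slots, during which unused states are held constant. A value is written by letting a state follow it. It is copied through $U$ by letting each agent follow its parent in a spanning tree rooted at the holder. By Lemma 2, copying takes at most $N\pi/\gamma$ time units.

For the sweep, fix a spanning tree of $U$ with root $u$. Let $x(t)$ equal $-1$ during the first half of the slot and rise linearly to $1$ during the second half. Each $\sigma_j$ follows the sum of $p_j(x(t))$ and the accumulators of its children. The root also adds the models in (5).

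For large $\gamma$, Lemma 2 and induction from the leaves give $\sigma_u(t)=\sigma(x(t))$ throughout the second half. The state $\lambda_u$ follows $-1$ during the first half and then obeys
$$\dot\lambda_u\in\tfrac12\,\dot x\,(1-\operatorname{Sign}\sigma_u). \tag{6}$$
Its final value is $\hat\lambda$. The dependence among states is acyclic in every slot, so no solution escapes in finite time, and (A1)–(A3) hold.

**Remark 2.** Each agent uses only its own cost and the states of its neighbors. The trees, time stamps and tour indices depend on $G_1,\dots,G_k$ but not on the costs, and are part of the time dependence of the vector field. The design needs synchronized clocks and a lower bound on the dwell time, but no knowledge of future graphs. It does not enforce exact power balance during the transient.

### 4.2. Convergence analysis

**Theorem 1.** *Under Assumption 1, there is $c=c(N,r)$ such that, for $n\ge c$ and every switching sequence, all solutions of the above algorithm satisfy*
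$$|P_i(t_k)-P_i^*|\le2\,(c/n)^{S_r(L)}$$
*whenever $L=\iota(i,k)<\infty$. If $\iota(i,k)=\infty$, the error is zero.*

**Proof.** Suppose first that no graph so far is connected. We show by induction on $k$ that a component $U$ of index $L$ obtains $|\hat\lambda-\lambda^*|\le\eta_L$. It then follows that the window of every record contains $\lambda^*$.

For $L=0$, the claim holds because $|\lambda^*|\le1$. Let $L\ge1$. Records travel along routes, so the most recent record of $j\notin U$ was made in interval $\tau_j$. By (1), its window has radius at most $\eta_{L-1}$. Its interpolation error is therefore at most $\beta=K(\eta_{L-1}/m)^r=\eta_L/4$.

The window contains $\lambda^*$, and $p_j$ is nondecreasing and $2$-Lipschitz. Hence, for $x\ge\lambda^*$, both inside and beyond the window,
$$\tilde p_j(x)-p_j(\lambda^*)\ge\tfrac12\bigl(p_j(x)-p_j(\lambda^*)\bigr)-\beta.$$
The same inequality holds with $p_j$ in place of $\tilde p_j$. Summing and using $\sum_jp_j(\lambda^*)=0$ gives
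$$\sigma(x)\ge\tfrac N4(x-\lambda^*)-N\beta.$$
Thus $\sigma(x)>0$ for $x>\lambda^*+\eta_L$. Symmetrically, $\sigma(x)<0$ for $x<\lambda^*-\eta_L$.

By (6), $\lambda_u$ moves with $x$ until the lower threshold and is constant after the upper one. Between them, its velocity lies in $[0,\dot x]$. This proves the claim.

Now (4) gives $\eta_L\le(4K/m)^{S_r(L)}$, and $|P_i-P_i^*|\le2|\hat\lambda-\lambda^*|$. If $G_k$ is connected, then (5) contains no models, and the sweep returns $\lambda^*$ exactly. □

**Remark 3.** For $r=1$, the proof uses only that the supply curves are nondecreasing and Lipschitz, that $\lambda^*\in[-1,1]$, and that their sum has slope bounded away from zero on $[-1,1]$. It therefore also covers supply curves clipped by active generator limits under these conditions, with $c$ depending on the slope bounds.

### 4.3. Lower bounds

Let $y$ range over a finite-dimensional cube $Y$, each coordinate of which is *owned* by one agent. Let $C_j(y)\in\mathcal C_r$ be continuous and depend only on the coordinates owned by $j$.

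Call an algorithm on this family *regular* if its closed loop is an ordinary differential equation satisfying (A1), with a field that is bounded and uniformly Lipschitz in $(z,y)$ on $[0,t_k]$. The initial and output maps are continuous, as in (A3).

**Lemma 6.** *If every regular algorithm with memory $n$ has error at least $\Delta$ at $(i,k)$ for some $y\in Y$, then $e_n(i,k)\ge\Delta$.*

**Proof.** Take an algorithm as in Definition 3 and a positive integer $R$. Interpolate $f(t,z,C(y))$ multilinearly in $(z,y)$ on a product grid of mesh $1/R$, after clipping each coordinate of $z$ to $[-R,R]$. By Fubini's theorem, the $z$-grid can be shifted so that $f\in F$ at all grid points for almost every $t$.

The resulting field $f^R$ is regular. In particular, multilinear interpolation preserves independence of any set of coordinates, and hence (A1). For $\|z\|_\infty\le R$, the value of $f^R$ is a convex combination of values of $F$ at points within $1/R$ of $(z,y)$ in each coordinate.

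Choose $y^R$ for which this regular algorithm, with the original initial and output maps, has error at least $\Delta$. Pass to a subsequence with $y^R\to y$. The trajectories are equi-Lipschitz while they remain in a fixed ball. By (A2), the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions [19], a further subsequence converges locally uniformly to a solution for $C(y)$, up to its escape time. By (A3), this solution exists on all of $[0,t_k]$. The output and $P_i^*$ are continuous, so the limiting error is at least $\Delta$. □

From now on, let $L=\iota(i,k)<\infty$ and $\nu=Nn$. Fix a word $o_1\cdots o_{L+1}$ that is not visited at $(i,k)$. Its prefix of length $L$ is visited, so $o_{L+1}\ne i$.

The next lemma compresses the whole evolution, however many switches it contains, into $L+1$ messages.

**Lemma 7.** *For a regular algorithm, there are continuous maps $M_0=0$ and $M_1,\dots,M_{L+1}:Y\to\mathbb R^\nu$ such that $M_a$ is a continuous function of $M_{a-1}$ and the coordinates not owned by $o_a$. Moreover, suppose that two points of $Y$ differ only in coordinates owned by $o_{L+1}$, have the same $M_L$, and have optimal prices at distance $\Delta$. Then the error at $(i,k)$ is at least $\Delta/4$ for one of them.*

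**Proof.** For $1\le h\le k$, let the *rank* of $(j,h)$ be the length of the longest prefix of $o_1\cdots o_{L+1}$ visited at $(j,h)$. The rank is constant on components and nondecreasing in $h$. A component of rank $a-1$ cannot contain $o_a$.

Let the $j$th block of $M_a$ be $z_j(t_h)$, where $h\le k$ is the last interval in which $j$ has rank less than $a$. Set the block to zero if there is no such interval.

Process the components of rank $a-1$ in chronological order. Each member enters with its initial state, with a state produced by an earlier component of rank $a-1$, or with the state stored in $M_{a-1}$. By (A1), the final states are continuous functions of $M_{a-1}$ and the coordinates not owned by $o_a$. All other blocks of $M_a$ are copied from $M_{a-1}$. This proves the first claim.

The pair $(i,k)$ has rank at most $L$, so $M_{L+1}$ contains $z_i(t_k)$. The two given points have the same $M_{L+1}$ and the same $C_i$, and therefore the same output. Their optimal allocations $p_i(\lambda^*)$ differ by at least $\Delta/2$. □

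We next construct the costs. Fix integers $b_1,\dots,b_L\ge2$, and let $\Gamma_a$ be the set of midpoints of $b_a$ equal subintervals of $[-1,1]$. A *node* of depth $|v|=a\le L$ is a tuple $v=(x_1,\dots,x_a)\in\Gamma_1\times\dots\times\Gamma_a$. For a small $\varepsilon>0$, put
$$\rho_0=1,\qquad\delta_a=\varepsilon\rho_{a-1}^{\,r},\qquad\rho_a=\delta_a/b_a,\qquad\mu_v=\sum_{h\le|v|}x_h\delta_h.$$
Then
$$\delta_{L+1}=\varepsilon\prod_{a=1}^L(\varepsilon/b_a)^{r^{L+1-a}}. \tag{7}$$

Let $\phi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Given *pointers* $\pi_{v,j}\in[-1,1]$, define
$$p_j(\lambda)=\lambda-N\sum_v\delta_{|v|+1}\,\pi_{v,j}\,\phi\!\left(\frac{\lambda-\mu_v}{\rho_{|v|}}\right),\qquad\pi_v=\sum_j\pi_{v,j}. \tag{8}$$
Call $v=(x_1,\dots,x_a)$ *selected* if $\pi_{(x_1,\dots,x_{h-1})}=x_h$ for all $h\le a$.

**Lemma 8.** *For a sufficiently small $\varepsilon=\varepsilon(N,r)$, the curves (8) are supply curves of costs in $\mathcal C_r$ that depend continuously on the pointers. If $v$ has depth $L$, is selected, and satisfies $|\pi_v|\le1$, then*
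$$\lambda^*=\mu_v+\delta_{L+1}\pi_v. \tag{9}$$

**Proof.** Take $\varepsilon\le\frac12$, and let $I_v$ be the open interval with center $\mu_v$ and radius $\rho_{|v|}$. The intervals of the children of $v$ are disjoint and lie in the middle half of $I_v$, where the bump of $v$ is constant. Hence the derivatives of distinct bumps have disjoint supports.

For $1\le d\le r$, the $d$th derivative of $p_j(\lambda)-\lambda$ is therefore bounded by $N\varepsilon\|\phi^{(d)}\|_\infty$. This is at most $\kappa_r$ for small $\varepsilon$. Continuity in the pointers is clear, since the sum is finite.

If $v$ is selected and has depth $L$, then on the middle half of $I_v$,
$$\frac1N\sum_jp_j(\lambda)=\lambda-\mu_v-\delta_{L+1}\pi_v.$$
The zero of this expression lies in that middle half, which proves (9). □

#### 4.3.1. General case

**Theorem 2.** *Under Assumption 1, there is $c=c(N,r)$ such that, for all $n\ge2$, all switching sequences, and all $(i,k)$ with $L=\iota(i,k)<\infty$,*
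$$e_n(i,k)\ge\begin{cases}c^{-1}\,(c\,n\ln n)^{-S_r(L)},&r\ge2,\\[2pt] c^{-1}\,\bigl(c\,(L+1)^2\,n\ln n\bigr)^{-L},&r=1.\end{cases}$$

**Proof.** *Step 1: the cube of parameters.* Let $Q$ be the least positive integer with $2^Q\ge4^N\nu(2Q+11)$. Then $Q\ge N$ and $2^Q\le cn\ln n$. Put
$$q_a=Q+\lceil2\log_2a\rceil,\quad b_a=2^{q_a}\quad(1\le a\le L),\qquad q_{L+1}=N.$$
Let $\Lambda_a=q_1+\dots+q_a$, with $\Lambda_0=0$, and let $D=\Lambda_{L+1}$.

The integers $1,\dots,D$ are called *levels*. Those in $(\Lambda_{a-1},\Lambda_a]$ form *stage* $a$. The first $N$ levels of each stage are owned by agents $1,\dots,N$, in this order. The remaining levels of stage $a$ are owned by $o_a$.

We identify a node of depth $a$ with a vector of signs $(w_l)_{l\le\Lambda_a}$ through
$$x_h=\sum_{l\in\text{stage }h}2^{-(l-\Lambda_{h-1})}w_l\in\Gamma_h. \tag{10}$$

Let $D_l$ consist of all levels of earlier stages, together with the earlier levels of the same stage that have the same owner as $l$. At most $N-1$ earlier levels are omitted, so
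$$|D_l|\ge l-N. \tag{11}$$
The cube $Y$ has a coordinate $y_{l,u}$ for every level $l$ and every $u\in\{\pm1\}^{D_l}$. It is owned by the owner of $l$.

To define the pointers at a node $v$ of depth $a-1$, extend its signs through stage $a$ at random. Given the preceding signs, let $w_l\in\{\pm1\}$ have mean $y_{l,u}$, where $u$ is the restriction of $w$ to $D_l$. Set
$$\pi_{v,j}=\mathbb E\sum_{l\in\text{stage }a,\ l\text{ owned by }j}2^{-(l-\Lambda_{a-1})}w_l.$$
This is a polynomial in the coordinates owned by $j$, and $\sum_j|\pi_{v,j}|\le1$. So (8) defines a family to which Lemmas 6–8 apply. Fix a regular algorithm, with messages $M_a$.

*Step 2: the equations.* Let $B_a$ be the set of levels above $\Lambda_{a-1}$ that are owned by $o_a$. For $1\le a\le L$, put
$$\mathcal T_a=\{T\subset\{1,\dots,D\}:\ T\neq\emptyset,\ T\cap B_a=\emptyset,\ \max T>\Lambda_a\}.$$
Let $E_l$ be $\nu$ times the number of pairs $(a,T)$ with $T\in\mathcal T_a$ and $\max T=l$.

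Suppose that $l$ lies in stage $a+d$ with $d\ge1$. Below $l$, the set $B_a$ contains $q_a-N+1$ levels of stage $a$ and at least one level of each intermediate stage. The contribution of $a$ to $E_l$ is thus at most $\nu\,2^{\,l-1-q_a+N-d}$.

Using (11) and $q_{a+d}\le q_a+2d$, we obtain
$$\begin{aligned}\sum_l\frac{E_l}{2^{|D_l|}}&\le\nu\,2^{2N-1}\sum_{a=1}^L2^{-q_a}\sum_{d\ge1}(q_a+2d)2^{-d}\\&\le\nu\,2^{2N-1-Q}\sum_{a\ge1}\frac{Q+5+2\log_2a}{a^2}\\&\le\nu\,2^{2N-1-Q}(2Q+11)\le\frac12.\end{aligned} \tag{12}$$

Apply Lemma 4 at each level to get a continuous map $\theta\mapsto y(\theta)$ from $\Theta=\prod_l\mathbb S^{E_l}$ to $Y$. It satisfies $y_{l,u}(s\theta)=s_ly_{l,u}(\theta)$, and at most $E_l$ coordinates of level $l$ lie in $(-1,1)$.

For $T\in\mathcal T_a$, consider the Fourier coefficient
$$g_{a,T}(\theta)=2^{-D}\sum_{s\in\{\pm1\}^D}\chi_T(s)\,M_a(y(s\theta))\in\mathbb R^\nu.$$
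It satisfies $g_{a,T}(s\theta)=\chi_T(s)g_{a,T}(\theta)$. By the definition of $E_l$, Lemma 3 applies to the scalar components of these maps. Fix a common zero $\theta$.

*Step 3: the messages reveal nothing about later stages.* We claim that, for $0\le a\le L$,
$$s\mapsto M_a(y(s\theta))\ \text{ depends only on }s_1,\dots,s_{\Lambda_a}. \tag{13}$$
This is trivial for $a=0$. Assume it for $a-1$. Changing $s_l$ for $l\in B_a$ changes neither $M_{a-1}$ nor any coordinate that $o_a$ does not own. By Lemma 7, it does not change $M_a$.

Hence the Fourier coefficients of $s\mapsto M_a(y(s\theta))$ vanish for all $T$ that meet $B_a$. The remaining coefficients with $\max T>\Lambda_a$ vanish by the choice of $\theta$. Fourier inversion gives (13).

*Step 4: some choice of signs selects a leaf.* Given $s$, construct signs $w_1,\dots,w_D$ successively. At level $l$, read the coordinate $y_{l,u}(s\theta)$, where $u$ is the restriction of $w$ to $D_l$. If it equals $\pm1$, take it as $w_l$. Otherwise, declare failure.

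Choose $s$ uniformly at random. Whether failure occurs at level $l$ depends only on $s_1,\dots,s_{l-1}$. If it does not occur, $w_l$ is conditionally a uniform sign. So each prefix $(w_1,\dots,w_{l-1})$ is produced with probability at most $2^{-(l-1)}$, and each coordinate of level $l$ is read with probability at most $2^{-|D_l|}$.

By (12), failure has probability at most $\frac12$. Fix an $s$ for which it does not occur. Along the resulting path, the random extensions of Step 1 are deterministic. By (10), the node $v=(w_l)_{l\le\Lambda_L}$ is selected, and
$$\pi_v=\sum_{j=1}^N2^{-j}w_{\Lambda_L+j}.$$

Now reverse $s_l$ at the single level $l=\Lambda_L+o_{L+1}$. This changes only coordinates owned by $o_{L+1}$, and by (13) it leaves $M_L$ unchanged. The node $v$ remains selected. No set $D_{l'}$ contains $l$, so only the sign $w_l$ is reversed.

By (9), the optimal price changes by at least $2^{1-N}\delta_{L+1}$. Lemmas 6 and 7 give
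$$e_n(i,k)\ge2^{-N-1}\delta_{L+1}.$$

*Step 5: evaluation.* Since $b_a\le c\,a^2n\ln n$, formula (7) yields
$$\ln\frac1{\delta_{L+1}}\le c+S_r(L)\ln(cn\ln n)+2\sum_{a=1}^Lr^{L+1-a}\ln a.$$
For $r\ge2$, the last sum is at most $r^L\sum_{a\geq 1}2^{1-a}\ln a\le2S_r(L)$ when $L\ge1$. For $r=1$, it is at most $L\ln(L+1)$. Both bounds follow. □

#### 4.3.2. Two-agent case

**Theorem 3.** *Under Assumption 1, let $L=\iota(i,k)<\infty$. Suppose that some word of length $L+1$ that is not visited at $(i,k)$ has at most two distinct letters. Then, for all $r\ge1$ and $n\ge1$,*
$$e_n(i,k)\ge c^{-1}(cn)^{-S_r(L)},\qquad c=c(N,r).$$

**Proof.** Let $o_1\cdots o_{L+1}$ be such a word, with letters in $\{j,j'\}$. Take $b_a=\nu+1$. At a node $v$ of depth $a-1$, set all pointers to zero except that of $o_a$. The remaining pointers $\pi_v$ are the coordinates of $Y=Y_j\times Y_{j'}$. Fix a regular algorithm.

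For $a=0,\dots,L$, we construct a node $v$ of depth $a$ and compact sets $Z_j\subset Y_j$ and $Z_{j'}\subset Y_{j'}$ with two properties:

- On $Z_j\times Z_{j'}$, the node $v$ is selected and $M_a$ is constant.
- Each of the two sets is essential for its owner's pointers at $v$ and at the descendants of $v$.

For $a=0$, take the root and the full cubes. Given the construction for $a<L$, assume without loss of generality that $o_{a+1}=j$. By Lemma 7, on $Z_j\times Z_{j'}$ the message $M_{a+1}$ is a continuous function of the point of $Z_{j'}$ alone.

The pointers of $j'$ below $v$ split into $\nu+1$ groups, one for each child of $v$. By Lemma 5(c), some fiber of $M_{a+1}$ is essential for the group of some child $(v,x)$. Replace $Z_{j'}$ by this fiber, $Z_j$ by $Z_j\cap\{\pi_v=x\}$, and $v$ by $(v,x)$. Lemma 5(a) and (b) show that both properties persist.

At depth $L$, the pointer $\pi_v$ is owned by $o_{L+1}$ and takes both values $\pm1$. Keep the other agent's coordinates fixed. By (9), we obtain two points with the same $M_L$ whose prices differ by $2\delta_{L+1}$. Lemmas 6 and 7 give $e_n(i,k)\ge\delta_{L+1}/2$, and (7) completes the proof. □

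**Corollary 1.** *Fix $N$ and $r\ge2$, and let Assumption 1 hold. As $n\to\infty$, uniformly over all switching sequences and all $(i,k)$ with $1\le L=\iota(i,k)<\infty$,*
$$\ln\frac1{e_n(i,k)}=(r+r^2+\dots+r^L)\bigl(\ln n+O(\ln\ln n)\bigr).$$
*For $r=1$, the remainder is $O(\ln\ln n+\ln L)$. Under the hypothesis of Theorem 3, it is $O(1)$ for every $r\ge1$.*

**Proof.** Combine Theorems 1–3. □

**Remark 4.** After Lemma 6, the proofs use only that the final state of a component is a continuous function of its initial state and its members' costs. The lower bounds therefore also hold for discrete-time, sampled-data and prescribed-time schemes with this property.

## 5. Case studies

The following examples are evaluated analytically with Lemma 1.

### 5.1. A relay between two agents

Let $N=3$. Agent 3 is linked to agent 1 in odd intervals and to agent 2 in even intervals. Formula (1) gives $\iota(3,k)=k-1$, and a shortest unvisited word alternates between 1 and 2. Theorems 1 and 3 apply. For $r=1$ and $n\ge c$,
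$$c^{-1}(cn)^{-(k-1)}\le e_n(3,k)\le2(c/n)^{k-1}.$$
Geometric convergence is thus optimal, and each switch improves the accuracy by a factor of order $n$.

### 5.2. A rotating outage

Let $N\ge3$. The agents are isolated one at a time in cyclic order, while all others remain connected. The isolated agent belonged to the large component in the preceding interval. Hence $\iota(i,k)=k-1$ for every $i$ in the large component.

Although almost the whole network is connected at all times, the exponent is the same as for the relay. Every pair of agents eventually shares a component, so this example requires Theorem 2.

### 5.3. Dimension exchange on a hypercube

Let $N=2^d$ with $d\ge2$, and let $G_k$ pair agents whose binary labels differ in bit $k\bmod d$. This sequence computes an exact average in $d$ steps.

For $k\ge d$, the oldest information reaching $i$ comes from its antipode, with $\tau_j=k-d+1$. For $k<d$, none arrives from the antipode. Therefore
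$$\iota(i,k)=\left\lfloor\frac{k-1}{d-1}\right\rfloor,$$
and a shortest unvisited word alternates between $i$ and its antipode. For $r\ge2$ and sufficiently large fixed $n$, the optimal order of convergence per switch is exactly $r^{1/(d-1)}$, in the sense that $(\ln(1/e_n(i,k)))^{1/k}$ tends to this value.

### 5.4. Uniform joint connectivity

Suppose that the union of any $B$ consecutive graphs is connected. A route can pass from any agent to any other within $B(N-1)$ intervals, so
$$\iota(i,k)\ge\left\lfloor\frac{k}{B(N-1)}\right\rfloor.$$
For $r\ge2$ and sufficiently large fixed $n$, the algorithm of Section 4.1 therefore converges at least doubly exponentially on every such network.

## 6. Conclusion

For time-invariant, smooth, strongly convex costs on undirected switching graphs, the tour index determines the best accuracy of well-posed finite-memory algorithms. For $r\ge2$ and sufficiently large memory, the optimal number of correct digits is proportional to $r^L\ln n$. It is attained by solving a surrogate problem in fixed time within each component. The connected networks of [1] are the case $L=\infty$.

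In the general case, the bounds differ by a factor $\ln n$ in the base, and by a further factor $(L+1)^2$ when $r=1$. Both factors disappear under the hypothesis of Theorem 3. Whether they can always be removed remains open, as does the exact rate for directed graphs.
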